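# Beating the Random Tree with Fewer Sampled Quartets than Taxa

Claude

*Autonomous unpublished manuscript*

## Abstract

Quartet methods assemble a phylogeny on $n$ taxa from trees on four taxa. A tree chosen at random satisfies, on average, $1/3$ of the quartets of the true phylogeny. It is known that a uniform sample of $Cn$ quartets, with $C$ a large constant, suffices to satisfy most of them. We ask at which sample size it first becomes possible to beat $1/3$ at all.

For error-free uniform samples, we show that this first happens at $\pi^4n/216\approx0.451n$ quartets. With $(1-\epsilon)\pi^4n/216$ quartets from a randomly labeled tree of any shape, no procedure satisfies an expected fraction above $1/3+o(1)$, even if it is told the shape. With $(1+\epsilon)\pi^4n/216$ quartets from a caterpillar, a polynomial time algorithm beats $1/3$ by a constant in expectation. The shapes with this threshold are precisely those in which no vertex has three branches of linear size.

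The same algorithm beats $1/3$ on every binary phylogeny once it has $(1+\epsilon)27n/32$ quartets, so fewer quartets than taxa always suffice. We do not determine the exact threshold of the other shapes. The lower bound rests on an inequality between quartet agreement and mutual information.

**keywords:** phylogenetic reconstruction, sampled quartets, sharp threshold, Lebedev–Milin inequality.

## 1 Introduction

A common way to build a large evolutionary tree is to infer trees on sets of four taxa, called quartets, and then to combine them. Deciding whether given quartets fit a single tree is NP-complete [20]. The associated optimization problem is *maximum quartet consistency* (MQC). A random tree satisfies a third of any input in expectation, and under the Unique Games Conjecture this ratio cannot be improved in the worst case [6]. Complete inputs admit an approximation scheme [10].

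Snir and Yuster studied inputs that are sampled uniformly from an unknown phylogeny. They first showed how to satisfy a $0.425$ fraction of such a sample [19], and then gave a linear time approximation scheme for samples of size $\Theta(n^2\log n)$ [18]. The scheme guesses a leaf $w$ and counts, for each leaf $z$, the sampled quartets that put $w$ and $z$ on opposite sides. Arvanitakis, Chatziafratis, Luo and Makarychev [1] recently proved that $C(\epsilon)n$ quartets suffice to find, in polynomial time, a tree that satisfies all but an $\epsilon$ fraction of the quartets of the unknown phylogeny, sampled or not. The constant is left unspecified, and the accompanying lower bound is the observation that $o(n)$ quartets miss most taxa.

At the end of [18], Snir and Yuster question the use of MQC as a measure of reconstruction quality, and point out that a sparse sample is unlikely to have a unique optimal tree. In the extreme case, a tree may satisfy the entire sample and be no better than a random tree on the remaining quartets. This suggests the following question. *How many sampled quartets are needed before one can build a tree that agrees with the unknown phylogeny more often than a random tree does?*

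We show that the smallest sample size at which this is possible for some shape is asymptotically $\pi^4n/216$, we identify the shapes that attain it, and we show that no shape needs asymptotically more than $27n/32$. Both constants come from the opposite-side counts of [18], viewed as a matrix. For comparison, up to $0.908n$ quartets with completely random topologies are consistent with high probability [2]. Thus our algorithm works at densities where the optimum value of MQC does not distinguish a true sample from noise.

Thresholds of this kind are familiar in community detection [7, 13, 14, 15], and the condition in Theorem 1.1 below is the Kesten–Stigum condition of our problem. Liu, Mohanty and Raghavendra [12] give algorithms above that condition for general planted problems with a known model over a finite alphabet. Here the hidden variables range over the leaves of an unknown tree, and the output must be a tree. Furthermore, the Kesten–Stigum condition is not necessary in general [3], so the matching lower bound requires an argument specific to quartets.

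### 1.1 Preliminaries

All trees are unrooted, with internal vertices of degree 3 and $n$ labeled leaves. We write $\mathcal L(T)$ for the leaves of $T$ and $\mathcal Q(T)$ for the $\binom n4$ quartets it satisfies. The *sides* of the quartet $ab|cd$ are $\{a,b\}$ and $\{c,d\}$. A *sample of size $m$* consists of $m$ independent uniform elements of $\mathcal Q(T)$. The *agreement* of two trees on the same leaves is
$$\operatorname{agr}(T,T')=|\mathcal Q(T)\cap\mathcal Q(T')|\Big/\binom n4 .$$
Hence $\operatorname{agr}(T,T^*)$ is the probability that $T^*$ correctly predicts the next sampled quartet. Asymptotic notation refers to $n\to\infty$ and is uniform over trees.

**Definition 1.** For distinct leaves $x,y$, let $p(x,y)$ be the fraction of the quartets of $T$ containing both $x$ and $y$ in which they are on opposite sides. The *opposite-side matrix* $\Lambda$ has zero diagonal and
$$\Lambda(x,y)=\frac{2-3p(x,y)}{n-1}\qquad(x\ne y).$$
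Its largest eigenvalue is denoted by $\lambda(T)$.

**Definition 2.** Removing an internal vertex leaves three *branches*. The *thickness* $\tau(T)$ is the largest $\tau$ such that some vertex has at least $\tau n$ leaves in each of its branches.

A caterpillar, namely a tree whose internal vertices form a path, has thickness $1/n$. Our results are as follows.

**Theorem 1.1.** *For every $0<\epsilon\le1/10$ there are $\delta>0$ and an $n^{O(1/\epsilon)}$ time randomized algorithm with the following property for all large $n$. Given a sample of size*
$$m\ge(1+\epsilon)\frac{n}{6\lambda(T)^2}$$
*from an unknown tree $T$, it constructs a tree $T^*$ with $\mathbb E\operatorname{agr}(T,T^*)\ge1/3+\delta$. Every tree has $\lambda(T)\ge4/9-O(1/n)$. In particular, $cn$ quartets suffice for all trees whenever $c>27/32$ is fixed.*

**Theorem 1.2.** *Fix $\epsilon>0$. Let $T$ be any tree, and let $T^\sigma$ be obtained by permuting its labels uniformly at random. If $m\le(1-\epsilon)\pi^4n/216$, then any tree $T^*$ computed from $T$ and a sample of size $m$ from $T^\sigma$, in any amount of time, has $\mathbb E\operatorname{agr}(T^\sigma,T^*)\le1/3+o(1)$.*

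**Theorem 1.3.** *(i) If $\tau(T)=o(1)$, then $\lambda(T)=6/\pi^2+o(1)$. Hence Theorem 1.1 applies to $cn$ quartets for every fixed $c>\pi^4/216$, and Theorem 1.2 is sharp for these trees.*

*(ii) For every $\eta>0$ there is $c>\pi^4/216$ such that the conclusion of Theorem 1.2 holds for all $m\le cn$ and all trees with $\tau(T)\ge\eta$.*

The algorithm replaces the single quartets joining $w$ to $z$ in [18] by chains of $O(\log n)$ quartets. Sums over long paths, analyzed by their second moment, were used for block models in [9, 15]. Our chains use distinct samples, as in the moment estimators of [11], but they may repeat taxa.

The lower bound follows the second moment approach of [3, 14], which reduces the task to comparing agreement with entropy. To make this comparison for all shapes at once, we draw the tree in the plane at random and pass to the circle of its leaves. Pachter [17] used such drawings to bound the agreement of two trees from below. We need a bound from above, and we derive it from the Lebedev–Milin inequality. For two caterpillars, the excess agreement is the sign covariance of Bergsma and Dassios [4] (see [17]), and the weights $1/(\pi^4j^2k^2)$ that appear in Section 4 are known from its limiting distribution [16].

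Section 2 studies the matrix $\Lambda$. Section 3 proves Theorem 1.1, and Section 4 proves the lower bounds. Section 5 discusses errors in the sample and the remaining gap.

## 2 The opposite-side matrix

For a quartet $q$, let $A_q$ be the symmetric matrix indexed by $\mathcal L(T)$ with entry $2$ for two distinct leaves on the same side of $q$, entry $-1$ for two leaves on opposite sides, and $0$ elsewhere. Its rows sum to zero. The average of $A_q$ over $\mathcal Q(T)$ is
$$\bar A=\frac{12}{n}\Lambda. \tag{1}$$

### 2.1 Constructing a tree from a vector

Given $f:\mathcal L(T)\to[-1,1]$, construct a random tree $T_f$ as follows. Put each leaf $x$ in a set $S$ independently with probability $(1+f(x))/2$. Take an unlabeled tree with an edge that separates $|S|$ leaves from the others (any tree if $|S|\in\{0,n\}$). Label one part by $S$ and the other by its complement, both uniformly at random.

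**Lemma 2.1.** $\displaystyle \mathbb E\operatorname{agr}(T,T_f)=\frac13+\frac{\langle f,\Lambda f\rangle}{2n}$.

*Proof.* Fix $S$ and a quartet $q$. If $S$ meets $q$ in exactly one of its sides, then $q$ is satisfied and $\langle1_S,A_q1_S\rangle=4$. If $S$ meets $q$ in any other pair, then $q$ is violated and this form equals $-2$. In all other cases the form vanishes, and $q$ is satisfied with probability $1/3$ because three of its leaves are exchangeable.

So, with $g=2\cdot1_S-1$, the probability of satisfying $q$ is $1/3+\langle g,A_qg\rangle/24$. As $A_q$ has zero diagonal, averaging over $S$ replaces $g$ by $f$. Now use (1). $\square$

### 2.2 Drawing a tree on a circle

We identify the circle with $\mathbb R/\mathbb Z$ and write $e(t)=e^{2\pi it}$. Let $s$ be the periodic function with $s(t)=1-2t$ for $0<t<1$. We have the Fourier series
$$s(t)=\sum_{j\ne0}\frac{e(jt)}{\pi ij},\qquad s(t)^2=\frac13+\sum_{j\neq0}\frac{2e(jt)}{\pi^2j^2}. \tag{2}$$
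For distinct points of the circle, put
$$o(a,b,c)=s(b-a)+s(c-b)+s(a-c),\qquad \chi(a,b,c,d)=o(a,b,c)\,o(a,b,d).$$
Then $o(a,b,c)=\pm1$ is the orientation of the triple. Hence $\chi=-1$ if the chords $ab$ and $cd$ cross, and $\chi=1$ otherwise. Since $\int o(a,b,c)\,dc=s(b-a)$,
$$\iint\chi(a,b,c,d)\,dc\,dd=s(b-a)^2. \tag{3}$$

A *random drawing* of $T$ chooses one of the two cyclic orders of the edges at each internal vertex, independently and uniformly. This orders the leaves cyclically. We give the leaves consecutive arcs of length $1/n$ in that order, and rotate the result uniformly.

The orientation of three leaves is a uniform sign determined by the choice at their median vertex. If $ab|cd\in\mathcal Q(T)$, the triples $abc$ and $abd$ have the same median and the same orientation. Otherwise their medians differ. Thus, for points in the arcs of four distinct leaves,
$$\mathbb E\,\chi(a,b,c,d)=\mathbf 1[\,ab|cd\in\mathcal Q(T)\,]. \tag{4}$$

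Let $K$ be convolution with $3s^2-1$. By (2), it annihilates constants and has eigenvalue $6/(\pi^2j^2)$ on $e(jt)$. A drawing defines an isometry $V$ that takes a function on the leaves, with the uniform probability measure, to a step function on the circle. Put $\bar K=\mathbb E\,V^*KV$.

**Lemma 2.2.** *The eigenvalues of $\bar K$ lie in $[0,6/\pi^2]$, and $\|\Lambda-\bar K\|=O(1/n)$.*

*Proof.* The first claim holds for each $V^*KV$. The number $n\bar K(x,y)$ is the expected average of $3s(b-a)^2-1$ over $a$ in the arc of $x$ and $b$ in the arc of $y$. For $x\ne y$, it equals $3(1-p(x,y))-1+O(1/n)$ by (3) and (4). For $x=y$ it is bounded. So the absolute row sums of the symmetric matrix $\Lambda-\bar K$ are $O(1/n)$. $\square$

### 2.3 The range of $\lambda(T)$

**Lemma 2.3.** *Every tree satisfies $4/9-O(1/n)\le\lambda(T)\le6/\pi^2+O(1/n)$.*

*Proof.* The upper bound follows from Lemma 2.2. For the lower bound, take an edge that cuts off a set $S$ of $tn$ leaves with $1/3\le t\le2/3$, as in [18, Section 2.1]. For $g=2\cdot1_S-1$, the tree $T_g$ satisfies every quartet of $T$ with exactly two leaves in $S$, and each other quartet with probability $1/3$. Its expected agreement is therefore $1/3+4t^2(1-t)^2+O(1/n)$.

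By Lemma 2.1, $\langle g,\Lambda g\rangle=8nt^2(1-t)^2+O(1)$. Subtracting from $g$ its mean does not change this form, and leaves a vector of squared norm $4nt(1-t)$. Finally, $2t(1-t)\ge4/9$. $\square$

The next lemma contains Theorem 1.3(i).

**Lemma 2.4.** *Along any sequence of trees with $n\to\infty$, we have $\lambda(T)\to6/\pi^2$ if and only if $\tau(T)\to0$.*

*Proof.* Suppose that $\tau=\tau(T)\to0$. Start at a vertex none of whose branches has more than $n/2$ leaves. Walk into its two largest branches, always continuing into the larger subtree. Each subtree hanging from the resulting path is a smallest branch at its vertex, so it has at most $\tau n$ leaves.

Order the leaves along the path and identify them with equally spaced points of $[0,1]$. If $x<y$ lie in different hanging subtrees, then $1-p(x,y)=x^2+(1-y)^2+O(\tau)$. So, for all but an $O(\tau)$ fraction of the pairs,
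$$n\Lambda(x,y)=3x^2+3y^2+2-6\max(x,y)+O(\tau).$$
The function $f(x)=\sqrt2\cos\pi x$ has mean $0$ and mean square $1$. As $\max(x,y)=1-\int_0^1\mathbf 1[x\le t]\mathbf 1[y\le t]\,dt$, its Rayleigh quotient tends to
$$6\int_0^1\Big(\int_0^tf\Big)^2dt=\frac6{\pi^2}.$$

Conversely, suppose that $\lambda(T)\to6/\pi^2$ along a sequence with $\tau(T)\ge\eta>0$. Let $\varphi$ be a top eigenvector of $\bar K$ with mean square $1$. Call the linear combinations of $\cos2\pi t$ and $\sin2\pi t$ *sinusoids*. On their orthogonal complement $K$ has norm $6/(4\pi^2)$. Hence the expected squared distance from $V\varphi$ to the sinusoids tends to $0$.

Fix a vertex whose branches have at least $\eta n$ leaves each. In any drawing, the branches occupy three arcs. Reversing all cyclic orders inside one branch reflects its arc about the midpoint, and preserves the distribution of the drawing. So there is a drawing for which $V\varphi$ and the three functions obtained by reflecting it on one arc are all within $o(1)$ of sinusoids.

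Passing to a subsequence, we obtain a nonzero sinusoid $g$ and a partition of the circle into three arcs of length at least $\eta$, such that reflecting $g$ on any one arc gives a sinusoid. That sinusoid equals $g$ outside the arc, and hence everywhere. Thus the midpoints of all three arcs are critical points of $g$. But $g$ has only two critical points. $\square$

## 3 Proof of Theorem 1.1

Write $\lambda=\lambda(T)$. By Lemmas 2.2 and 2.3, for large $n$ we have $\|\Lambda\|=\lambda$ and $(1+\epsilon)/(6\lambda^2)<1$. We may therefore discard all but the first $n$ quartets and assume that $m\le n$. Put
$$\alpha=\frac{24m}{n},\qquad\beta=\frac{12\lambda m}{n},\qquad\theta=\frac{\alpha}{\beta^2}\le\frac1{1+\epsilon},\qquad \ell=\Big\lceil\frac{2\ln n}{\ln(1+\epsilon)}\Big\rceil .$$
Note that $\alpha\ge1$ and $\theta^\ell\le n^{-2}$. In this section $C$ denotes an absolute constant whose value may change from line to line.

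### 3.1 The procedure CHAINS

Let $A_1,\dots,A_m$ be the matrices of the sampled quartets. The procedure uses a constant $R=R(\epsilon)$, fixed in Section 3.3. It does not need to know $\lambda$.

1. Compute $Z=\sum A_{i_1}A_{i_2}\cdots A_{i_\ell}$, where the sum is over all sequences of $\ell$ distinct indices.
2. Set $Y=nZ/\|Z\|_F$, where $\|\cdot\|_F$ is the Frobenius norm. If $Z=0$, set $Y=0$.
3. Choose a leaf $w$ uniformly, and let $f_w(z)$ be the point of $[-1,1]$ closest to $Y(w,z)/R$.
4. Return $T^*=T_{f_w}$.

For the first step, we list by depth first search all chains $x_0,i_1,x_1,\dots,i_t,x_t$ with $t\le\ell$, distinct indices, and $A_{i_r}(x_{r-1},x_r)\neq0$ for all $r$. A given row of $A_i$ has $12/n$ nonzero entries in expectation. By independence, the expected number of chains of length $t$ is at most $n(12m/n)^t\le n12^t$. So the expected running time is $n^{O(1/\epsilon)}$. Stopping after $n$ times this bound, and returning an arbitrary tree, changes the expected agreement by at most $1/n$.

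### 3.2 The second moment

**Lemma 3.1.** *There is $C_1=C_1(\epsilon)$ such that $\mathbb E\|Z\|_F^2\le C_1^2\beta^{2\ell}$ for all large $n$.*

*Proof.* Consider a cycle formed by an upper and a lower path of $\ell$ edges each, and call their two common endpoints the *poles*. A term of $\sum_{w,z}Z(w,z)^2$ assigns a leaf to each node of the cycle and an index to each edge, with distinct indices along each path. Equal indices define a matching between upper and lower edges.

A matching with $k$ pairs arises from at most $m^{2\ell-k}$ choices of indices, all with the same expectation. We therefore give an unmatched edge with leaves $x,y$ the weight $m\bar A(x,y)$, and a matched pair with leaves $x,y$ and $x',y'$ the weight $m\,\mathbb E[A_1(x,y)A_1(x',y')]$. For each matching, we must bound the absolute value of the sum, over all assignments of leaves, of the product of the weights.

*Gaps.* A *gap* is a maximal nonempty sequence of consecutive unmatched edges in one of the two paths. The entries of $\Lambda$ are at most $2/(n-1)$ in absolute value, so its rows have norm at most $2/\sqrt{n-1}$. Hence $|\Lambda^u(x,y)|\le C\lambda^u/n$ for all $u\ge1$. Summing over the inner nodes of a gap of length $u$ thus gives a factor of absolute value at most
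$$C\beta^u/n. \tag{5}$$
We perform these sums first, and then take absolute values.

*Stitches.* A matched pair has weight zero unless $x\ne y$ and $x'\ne y'$. Record each coincidence between $\{x,y\}$ and $\{x',y'\}$ by a *stitch* joining the corresponding ends of the two edges. There are seven possible sets of stitches. With $g$ stitches, the sampled quartet must contain $4-g$ given leaves, so the weight is at most $Cn^{g-3}$ in absolute value. For $g=2$ it equals
$$D(x,y)=m\,\mathbb E[A_1(x,y)^2].$$
The matrix $D$ is nonnegative and symmetric, with row sums $m\cdot\frac4n\cdot(4+1+1)=\alpha$.

A *pattern* is a matching together with a choice of stitches. For each pattern we sum these bounds over all assignments in which stitched nodes receive equal leaves. This can only overcount.

*Runs.* Two nodes, neither of them a pole, are *linked* if two stitches join them. A *run* is a maximal sequence of matched pairs connected through links, possibly a single pair. It occupies a subpath of each path, so it has four ends. Consider a run of $r$ pairs that has $g\le2$ stitches at its ends. Summing over its linked nodes gives at most
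$$C\alpha^rn^{g-3}. \tag{6}$$
This is clear for $r=1$. For $r\ge2$, the two extreme pairs contribute at most $Cn^{g-4}$, and the others contribute the sum of the entries of $D^{r-2}$, which is $n\alpha^{r-2}$.

Suppose the pattern has $j$ runs and $N\le2j+2$ gaps. Then $2j+N$ nodes remain. The $h\le2j$ remaining stitches form a multigraph $\Gamma$ on them, with degrees at most $2$. If $\Gamma$ has $a$ loops and $b$ other cycles, it has $2j+N-h+a+b$ components, each of which may be assigned any of $n$ leaves. By (5) and (6), the pattern contributes at most
$$C^{j+1}\beta^{2\ell}\theta^k\,n^{a+b-j}. \tag{7}$$

*Cycles of $\Gamma$.* Every stitch joins a node of the upper path to a node of the lower path, so loops occur only at the poles. The other cycles are of three kinds.

- A cycle avoiding the poles is even and is not a link, so its length is at least $4$.
- A cycle through exactly one pole visits both an inner upper node and an inner lower node, so its length is at least $3$.
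- A cycle through both poles has length at least $2$.

Since $2-a$ poles carry no loop, the loops and cycles together use at least $a+4b-(2-a)$ stitches.

Suppose first that $k<\ell$. If $j\ge1$, some end of a run meets a gap, and this end lies on no cycle of $\Gamma$. Then $2a+4b-2\le2j-1$, and by parity $b\le(j-a)/2$. The last inequality is trivial for $j=0$. So the exponent of $n$ in (7) is at most $-(j-a)/2$.

As $k<\ell$, no run carries two loops, so $j-a$ is the number of runs without a loop. Such a run is specified by its length, its two positions, and at most $8$ choices of direction and stitches. A run with a loop at a given pole is specified by its length and by whether its far ends are stitched. These patterns therefore contribute at most
$$C\beta^{2\ell}\Big(1+2C\sum_{r\ge1}\theta^r\Big)^2\sum_{t\ge0}\Big(\frac{8C\ell^3}{\sqrt n}\Big)^t=O_\epsilon(\beta^{2\ell}).$$

If $k=\ell$, we only have $2a+4b-2\le2j$, which gives $a+b-j\le(3-j)/2$. These patterns contribute at most
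$$C\beta^{2\ell}\theta^\ell n^{3/2}\sum_{j\ge1}\Big(\frac{8C\ell^3}{\sqrt n}\Big)^j=o(\beta^{2\ell}).\qquad\square$$

### 3.3 Analysis

Let $\psi$ be an eigenvector of $\Lambda$ for $\lambda$, with $\langle\psi,\psi\rangle=n$. The bound on the rows of $\Lambda$ and Lemma 2.3 give $|\psi(x)|\le5$ for all $x$ and large $n$. Put $X=\langle\psi,Z\psi\rangle/n$, so that $|X|\le\|Z\|_F$. By independence and (1),
$$\mathbb EX=m(m-1)\cdots(m-\ell+1)(12\lambda/n)^\ell\ge\beta^\ell/2.$$
Let $\xi=1/(4C_1)$, and let $G$ be the event $X>\xi\|Z\|_F$. By Lemma 3.1 and Cauchy–Schwarz, $\mathbb EX\le C_1\beta^\ell(\xi+\sqrt{\Pr G})$. Hence $\Pr G\ge\xi^2$.

Set $R=50/\xi$. On $G$, the average of $Y(w,z)^2$ over all pairs is $1$, and the average of $\psi(w)Y(w,z)\psi(z)$ exceeds $\xi$. Since $|Y(w,z)-Rf_w(z)|\le Y(w,z)^2/R$, we obtain
$$\frac1n\sum_w\psi(w)\frac{\langle f_w,\psi\rangle}n\ge\frac1R\Big(\xi-\frac{25}R\Big)=\frac{\xi}{2R}.$$
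By Cauchy–Schwarz, the average over $w$ of $(\langle f_w,\psi\rangle/n)^2$ is then at least $\xi^2/(4R^2)$.

By Lemma 2.2, no eigenvalue of $\Lambda$ is below $-O(1/n)$. So, whether or not $G$ holds,
$$\frac{\langle f_w,\Lambda f_w\rangle}n\ge\lambda\Big(\frac{\langle f_w,\psi\rangle}n\Big)^2-O(1/n).$$
Lemma 2.1 now gives $\mathbb E\operatorname{agr}(T,T^*)\ge1/3+\lambda\xi^4/(8R^2)-O(1/n)$. Together with Lemma 2.3, this proves Theorem 1.1. $\square$

## 4 Proof of the lower bounds

Throughout this section
$$\gamma=\frac{108}{\pi^4}=1.1087\ldots,\qquad\text{so that}\qquad\frac1{2\gamma}=\frac{\pi^4}{216}.$$

### 4.1 An inequality on the torus

The first Lebedev–Milin inequality [8, Chapter 5] gives $\ln\int e^u\le\frac12\sum_j|j||\hat u(j)|^2$ for every real trigonometric polynomial $u$ of mean zero. We use its known dual form (see [5]): every probability density $f$ on the circle satisfies
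$$\sum_{j\ne0}\frac{|\hat f(j)|^2}{|j|}\le2\int f\ln f. \tag{8}$$
To obtain it, take $\hat u(j)=\hat f(j)/|j|$ for $0<|j|\le N$ in the inequality $\int f\ln f\ge\int uf-\ln\int e^u$, and let $N\to\infty$.

Let $\rho(x,y)$ be a bounded probability density on $(\mathbb R/\mathbb Z)^2$ with uniform marginals. For four independent points $(x_i,y_i)$ with this density, define
$$\Phi(\rho)=9\,\mathbb E\big[\chi(x_1,x_2,x_3,x_4)\,\chi(y_1,y_2,y_3,y_4)\big],\qquad J=2\iint\rho\ln\rho .$$
Write $\hat\rho(j,k)=\mathbb E\,e(jx_1+ky_1)$. This vanishes when exactly one of $j,k$ is zero. A *mode* is a pair $\nu=(j,k)$ of nonzero integers, and we put $|\nu|=|jk|$. Define the following sums over modes:
$$S_2=\sum_\nu\frac{|\hat\rho(\nu)|^2}{|\nu|^2},\qquad S_3=\sum_{\nu_1+\nu_2+\nu_3=0}\frac{\hat\rho(\nu_1)\hat\rho(\nu_2)\hat\rho(\nu_3)}{j_1k_1j_2k_2},$$
$$S_4=\Big(\sum_{j,k}\frac{|\hat\rho(j,k)|^2}{jk}\Big)^2+\sum_{j,j'}\frac1{jj'}\Big|\sum_k\frac{\hat\rho(j',k)\overline{\hat\rho(j,k)}}{k}\Big|^2 .$$

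**Lemma 4.1.** $\Phi(\rho)=1+\gamma\,(S_2+S_3/3+S_4/6)$.

*Proof.* By Parseval's identity,
$$\frac{\Phi}9=\sum_{\mathbf j,\mathbf k\in\mathbb Z^4}\hat\chi(\mathbf j)\hat\chi(\mathbf k)\prod_{i=1}^4\hat\rho(j_i,k_i),$$
and the series converges absolutely. A term vanishes unless $\mathbf j$ and $\mathbf k$ have the same support. By rotation invariance, the coordinates of each must also sum to zero. We group the terms by support, using that $\chi$ is unchanged by swapping the two chords or the ends of a chord.

*Empty support.* By (2) and (3), the contribution is $1/9$.

*Two variables.* For the supports $\{1,2\}$ and $\{3,4\}$, the coefficient of $\chi$ at $(j,-j)$ is $2/(\pi^2j^2)$, again by (2) and (3). Exactly one of the three pairings of four points crosses, so the three corresponding values of $\chi$ sum to $1$. By symmetry, the coefficient for each of the other four supports is therefore $-1/(\pi^2j^2)$. The contribution is $(2\cdot4+4)S_2/\pi^4=12S_2/\pi^4$.

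*Three variables.* Integrating $\chi(a,b,c,d)$ over $d$ leaves
$$s(b-a)^2+s(b-a)s(c-b)+s(b-a)s(a-c).$$
For nonzero $j_1,j_2,j_3$ with sum zero, its coefficient is $\frac1{\pi^2j_1j_3}+\frac1{\pi^2j_2j_3}=-\frac1{\pi^2j_1j_2}$. The four supports contribute equally, for a total of $4S_3/\pi^4$.

*Four variables.* The part of $\chi$ with full support is $F+F'$, where $F=s(c-b)s(a-d)$ and $F'$ is obtained by swapping $c$ and $d$. Substituting (2) shows that $\pi^4\,\mathbb E[F(\mathbf x)F(\mathbf y)]$ is the first term of $S_4$, and that $\pi^4\,\mathbb E[F(\mathbf x)F'(\mathbf y)]$ is the second. The contribution is $2S_4/\pi^4$. $\square$

**Lemma 4.2.** *We have*
$$\Phi(\rho)\le1+\gamma\,(J+0.544J^2)\qquad\text{and}\qquad\Phi(\rho)\le1+\gamma\,(S_2+1.1J^{3/2}+J^2/4).$$

*Proof.* Apply (8) to $\rho(\cdot,y)$ and integrate over $y$. By Parseval's identity,
$$\sum_{j,k}\frac{|\hat\rho(j,k)|^2}{|j|}\le J. \tag{9}$$
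The same holds with $|k|$ in the denominator. Put $u_\nu=|\hat\rho(\nu)|/|\nu|^{1/4}$, and note that $u_{-\nu}=u_\nu$. Averaging the two inequalities and using $|jk|^{-1/2}\le(1/|j|+1/|k|)/2$ gives
$$W:=\sum_\nu u_\nu^2\le J.$$
Let
$$\Delta=W-S_2=\sum_\nu(1-|\nu|^{-3/2})u_\nu^2 .$$

*The quartic term.* Let $b_j=\sum_k|\hat\rho(j,k)|^2/|jk|$. Then $b_{-j}=b_j$ and $\sum_jb_j\le W$. The first term of $S_4$ is at most $W^2$. In the second, the summands with $jj'<0$ are nonpositive, and each other summand is at most $b_jb_{j'}$ by Cauchy–Schwarz. Hence the second term is at most $W^2/2$, and
$$S_4/6\le W^2/4. \tag{10}$$

*The cubic term.* We claim that
$$|S_3|\le3.25\,W\sqrt\Delta. \tag{11}$$
We start from
$$|S_3|\le\sum_\nu u_\nu\sum_{\nu_1+\nu_2=\nu}\frac{|\nu|^{1/4}}{(|\nu_1||\nu_2|)^{3/4}}\,u_{\nu_1}u_{\nu_2}. \tag{12}$$
For $\nu=(j,k)$, the squares of the coefficients in the inner sum add up to $N_{|j|}N_{|k|}$, where
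$$N_j=\sqrt j\,\Big(\sum_{0<i<j}(i(j-i))^{-3/2}+2\sum_{i\ge1}(i(i+j))^{-3/2}\Big).$$
For $p,q>0$ we have $(pq)^{-3/2}\le(p+q)/(2p^2q^2)$. The right side is at most $(p^{-2}+q^{-2})/(p+q)$, and for $p<q$ it equals $(p^{-2}-q^{-2})/(2(q-p))$. Using the former in the first sum and the latter in the second gives
$$N_j\le j^{-1/2}\Big(3\sum_{0<i<j}i^{-2}+j^{-2}\Big).$$
For $j=1,2,3,4$ this is at most $1$, $2.299$, $2.230$ and $2.073$, respectively. For $j\ge5$ it is at most $\pi^2/(2\sqrt5)<2.21$. Thus $N_1\le1$, and $N_j\le2.3$ for all $j$.

Call the four modes $(\pm1,\pm1)$ *low* and the others *high*. Write $\sum_{\text{low}}u_\nu^2=tW$ with $0\le t\le1$. Since $u_{-\nu}=u_\nu$, we have $\sum_{\text{low}}u_\nu^4\le t^2W^2/2$. A high mode has $1-|\nu|^{-3/2}\ge0.64$, and this improves to $7/8$ when $|j|,|k|\ge2$. Two low modes never sum to a low mode, so the terms of (12) fall into three classes.

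(a) *$\nu$ is high.* Here $N_{|j|}N_{|k|}\le2.46^2(1-|\nu|^{-3/2})$, because both $2.3^2\cdot8/7$ and $2.3/0.64$ are below $2.46^2$. Two low modes sum to a mode only if they are equal. Hence the sum of $u_{\nu_1}^2u_{\nu_2}^2$ over the pairs that occur is at most $W^2(1-t^2/2)$. Applying Cauchy–Schwarz to the inner and then to the outer sum bounds this class by
$$2.46\sqrt{1-t^2/2}\;W\sqrt\Delta\le2.46\Big(1-\frac{t^2}4\Big)W\sqrt\Delta\le2.46\Big(\frac{17}{16}-\frac t4\Big)W\sqrt\Delta .$$

(b) *$\nu$ is low and one of $\nu_1,\nu_2$ is low.* Then $\{\nu_1,\nu_2\}=\{-\nu,2\nu\}$, and this class contributes
$$2\cdot4^{-3/4}\sum_{\text{low}}u_\nu^2u_{2\nu}\le\frac1{\sqrt2}\cdot\frac{tW}{\sqrt2}\cdot\sqrt{8\Delta/7}\le0.54\,tW\sqrt\Delta .$$

(c) *$\nu$ is low and $\nu_1,\nu_2$ are high.* As $N_1\le1$, Cauchy–Schwarz bounds this class by $\sqrt{tW}\,(1-t)W$. Since $(1-t)W\le\Delta/0.64$, this is at most
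$$1.25\sqrt{t(1-t)}\;W\sqrt\Delta\le0.625\,W\sqrt\Delta .$$

The three coefficients add up to $3.23875-0.075t$, which proves (11).

By (11) and the AM–GM inequality,
$$|S_3|/3\le\Delta+\frac{3.25^2}{36}W^2\le\Delta+0.294W^2.$$
With (10) and Lemma 4.1, this gives $\Phi\le1+\gamma(W+0.544W^2)$, and the first claim follows. For the second, use $\Delta\le W\le J$ in (10) and (11). $\square$

For $0<\mu\le1$ define
$$\gamma_\mu=\sup_{J>0}\frac1J\ln\Big(1+\gamma\min\big\{J+0.544J^2,\ \mu J+1.1J^{3/2}+J^2/4\big\}\Big).$$
Since $0.544<\gamma/2$, we have $1+\gamma(J+0.544J^2)<e^{\gamma J}$ for all $J>0$. So the function under the supremum is everywhere smaller than $\gamma$. It is continuous, tends to $\mu\gamma$ as $J\to0$, and tends to $0$ as $J\to\infty$. Consequently,
$$\gamma_1=\gamma,\qquad\text{and}\qquad0<\gamma_\mu<\gamma\ \text{ for }\mu<1. \tag{13}$$

### 4.2 Agreement with a random relabeling

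We use the tree models of Snir and Yuster in the following form [18, Lemma 2.1 and the proof of Lemma 3.6]. For fixed $\delta>0$ and large $n$, the leaves of any tree have a partition into $O(1/\delta)$ parts of size at most $\delta n$, such that the quartet on four leaves from distinct parts is determined by those parts.

**Lemma 4.3.** *Fix $0<\mu\le1$. If $\|\bar K\|\le6\mu/\pi^2$ and $M=\lfloor n/(2\gamma_\mu)\rfloor$, then*
$$\mathbb E_\sigma\big(3\operatorname{agr}(T,T^\sigma)\big)^M\le e^{o(n)}.$$

*Proof.* Fix $\delta>0$, and let $P_1,\dots,P_r$ be the nonempty parts of such a partition, with sizes $n_1,\dots,n_r$. Let $n_{ij}$ count the taxa that occupy a position in $P_i$ in $T$ and a position in $P_j$ in $T^\sigma$. By Stirling's formula, a given feasible table $(n_{ij})$ has probability
$$\frac{\prod_i(n_i!)^2}{n!\prod_{i,j}n_{ij}!}=e^{-nI+O_\delta(\ln n)},\qquad\text{where}\quad I=\sum_{i,j}\frac{n_{ij}}n\ln\frac{n\,n_{ij}}{n_in_j}. \tag{14}$$

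Fix the table, and take two independent random drawings of $T$. Choose $(i,j)$ with probability $n_{ij}/n$. Then choose $x$ uniformly in the arcs of $P_i$ in the first drawing and, independently, $y$ uniformly in the arcs of $P_j$ in the second. Given the drawings, $(x,y)$ has a bounded density $\rho$ with uniform marginals and $J=2I$.

Now $3\operatorname{agr}(T,T^\sigma)$ is $9$ times the probability that four random distinct taxa $a,b,c,d$ form $ab|cd$ in both trees. Up to an error $O(1/n)$, we may choose the four taxa independently. Their parts then have the same distribution as the parts of four independent points drawn from $\rho$. With probability at least $1-12\delta$, the four parts are distinct in each coordinate, and then they determine both quartets. By (4),
$$3\operatorname{agr}(T,T^\sigma)=\mathbb E\,\Phi(\rho)+O(\delta), \tag{15}$$
where the expectation is over the drawings.

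We next show that $\mathbb ES_2\le\mu J$. Let $V,V'$ be the isometries of the two drawings. Then $\rho=(V\otimes V')\rho_0$ for a function $\rho_0$ on pairs of leaves that depends only on the table, and
$$S_2=(\pi^2/6)^2\big\langle\rho_0,(V^*KV\otimes V'^*KV')\rho_0\big\rangle .$$
Averaging over $V'$ replaces the second factor by $\bar K$. As $V^*KV$ is positive semidefinite, the result is at most
$$\mu\,\frac{\pi^2}6\big\langle\rho_0,(V^*KV\otimes\mathrm{Id})\rho_0\big\rangle=\mu\sum_{j,k}\frac{|\hat\rho(j,k)|^2}{j^2}\le\mu J,$$
by (9).

Averaging both inequalities of Lemma 4.2 now gives $\mathbb E\,\Phi(\rho)\le e^{\gamma_\mu J}=e^{2\gamma_\mu I}$. By (15), every $\sigma$ with this table satisfies
$$\big(3\operatorname{agr}(T,T^\sigma)\big)^M\le e^{nI+O(\delta n)}.$$
Multiply by (14) and sum over the at most $(n+1)^{r^2}$ tables. The expectation is at most $e^{O(\delta n)+O_\delta(\ln n)}$, and $\delta$ was arbitrary. $\square$

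### 4.3 From agreement to prediction

**Lemma 4.4.** *Fix $0<\mu\le1$ and $c<1/(2\gamma_\mu)$. If $\|\bar K\|\le6\mu/\pi^2$, then the conclusion of Theorem 1.2 holds for all $m\le cn$.*

*Proof.* Let $M$ be as in Lemma 4.3. Let $P$ be the distribution of a sample $q_1,\dots,q_M$ from $T^\sigma$, with $\sigma$ random. Let $U$ be the distribution of $M$ independent uniform choices among all $3\binom n4$ possible quartets. Their likelihood ratio is
$$L=\mathbb E_\sigma\prod_{i=1}^M3\cdot\mathbf 1[q_i\in\mathcal Q(T^\sigma)].$$
By Jensen's inequality and Lemma 4.3, the relative entropy satisfies
$$D(P\|U)\le\ln\mathbb E_UL^2=\ln\mathbb E_\sigma\big(3\operatorname{agr}(T,T^\sigma)\big)^M=o(n).$$

Let $d_i=\ln\big(3\binom n4\big)-H(q_{i+1}\mid q_1,\dots,q_i)$, where $H$ denotes entropy. These numbers are nonnegative, and $d_0+\dots+d_{M-1}=D(P\|U)$. They are nondecreasing, since the sample is exchangeable and conditioning does not increase entropy. Hence
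$$d_m\le\frac{D(P\|U)}{M-m}=o(1).$$
By Pinsker's inequality, the conditional distribution of $q_{m+1}$ given $q_1,\dots,q_m$ is at expected total variation distance at most $\sqrt{d_m/2}$ from uniform. Every tree satisfies exactly a third of all possible quartets. Therefore
$$\mathbb E\operatorname{agr}(T^\sigma,T^*)=\Pr[q_{m+1}\in\mathcal Q(T^*)]\le\frac13+\sqrt{d_m/2}.\qquad\square$$

By Lemma 2.2, every tree satisfies the hypothesis of Lemma 4.4 with $\mu=1$. Since $1/(2\gamma_1)=\pi^4/216$, this proves Theorem 1.2.

By Lemmas 2.2 and 2.4, for every $\eta>0$ there is $\mu<1$ such that all large trees with $\tau(T)\ge\eta$ satisfy the hypothesis with this $\mu$. By (13), $1/(2\gamma_\mu)>\pi^4/216$, which proves Theorem 1.3(ii). $\square$

## 5 Discussion

The arguments tolerate random errors. Suppose that each sampled quartet is kept with a fixed probability $\zeta>0$, and is otherwise replaced by a uniformly random quartet on the same four taxa. The three matrices $A_q$ on a set of four taxa sum to zero, so $\bar A$ is multiplied by $\zeta$, while the row sums of $D$ do not change. Section 3, with constants depending on $\zeta$ and the sample cut at $n/\zeta^2$, then gives Theorem 1.1 for $m\ge(1+\epsilon)n/(6\zeta^2\lambda(T)^2)$.

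In Section 4, the quantity $3\operatorname{agr}$ is replaced by $1+\zeta^2(3\operatorname{agr}-1)$. The required inequality $1+\zeta^2\gamma(J+0.544J^2)\le e^{\zeta^2\gamma J}$ holds for $\zeta\ge0.995$. In that range, the threshold for caterpillars is therefore exactly $\pi^4n/(216\zeta^2)$. We have no matching lower bound for large error rates.

For trees whose thickness is bounded away from zero, we have placed the threshold strictly above $\pi^4n/216$ and no higher than $n/(6\lambda(T)^2)$. We do not know whether the upper bound is the true threshold. The main test case consists of three equal complete binary trees joined at a vertex. There, the difference of the indicators of two sibling subtrees with $un$ leaves each is an eigenvector of $\Lambda$, with eigenvalue $8u^2-12u^3+O(1/n)$. The largest value is $4/9$, at $u=1/3$, so Lemma 2.3 is tight. Whether this tree really requires $27n/32$ quartets remains open.
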